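\documentclass[a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\bS}{\bar{S}}
\newcommand{\bq}{\bar{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{\textbf{The Density of Codes over Finite Chain Rings:\\ a Correction and a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

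\maketitle

\begin{abstract}
We give a short proof of two-sided bounds on the proportion of free codes with minimum distance at least $d$ over a finite commutative chain ring, for any translation-invariant metric that does not increase under scalar multiplication. The bounds count short vectors in the socle, and they treat growing residue field size $q$ and growing length $n$ at once. They replace the main theorem of Horlemann, Weger and Willenborg, which counts short vectors with a unit entry and which we show to be false in general when the ring is not a field. For $q\to\infty$ we recover their statement unchanged over fields, and over all these rings for the Hamming and the rank metric.
\end{abstract}

\section{Introduction}

How likely is a random linear code to have a prescribed minimum distance? Over finite fields, Gruica and Ravagnani \cite{GR} approached this question by counting isolated vertices in bipartite graphs. Gruica, Horlemann, Ravagnani and Willenborg \cite{GHRW} extended the method to all translation-invariant metrics and all degrees of linearity. Horlemann, Weger and Willenborg \cite{HWW} then applied it to free codes over a finite chain ring of nilpotency index $s$, with a translation-invariant metric that does not increase under scalar multiplication. Their main result, stated for $q\to\infty$ and for $n\to\infty$ in \cite[Theorems 4.2 and 4.3]{HWW}, decides between density and sparsity by the number of short vectors having a unit entry.

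That result cannot be proved as printed, because it is false. For every $s\ge2$, both its density criterion and its sparsity criterion fail for suitable metrics, and for $n\to\infty$ the density criterion fails even in the Hamming metric. For $s=1$ the only error is a constant in the lower bound for $n\to\infty$. We give the counterexamples in Proposition \ref{prop:counter}.

We prove a corrected theorem under the same hypotheses on the ring, the metric and the code (Corollary \ref{cor:tau} and Theorem \ref{thm:asym}). The correction is to count short vectors in the \emph{socle}. For $q\to\infty$ it implies the printed statement when $s=1$, and for every $s$ in the Hamming and the rank metric.

The whole proof is in Section \ref{sec:bounds}. The automorphisms of the ambient module act doubly transitively on the points of its socle, and this symmetry alone gives the mean and the variance of the number of short points in a random code. We do not enumerate modules or subspaces, and we need neither the graph lemmas nor the estimates of $q$-binomial coefficients used in \cite{GR,GHRW,HWW}. The outcome is one inequality, valid for all parameters, from which both limits can be read off.

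The ingredients are known. The reduction of the minimum distance to the residue field or the socle appears in Norton and S\u{a}l\u{a}gean \cite{NS} for the Hamming metric and in Kalachi and Kamche \cite[Proposition 3.2]{KK} for the rank metric. For $s=1$ our Theorem \ref{thm:bounds} is \cite[Corollary 2.4]{GHRW}. The moment computation is the classical variance method for designs, see \cite{Stinson}. Over fields it is used in probabilistic form in \cite[Section 2.1]{ADKL} and, closest to our version, in \cite[Lemma 3.2]{ELM}. Our contribution is the counterexamples, the corrected statement, and the observation that this computation applies directly to codes over the ring, with no lifting from the residue field.

\section{Preliminaries}

Let $\mR$ be a finite commutative chain ring with maximal ideal $\langle\gamma\rangle$, nilpotency index $s$ and residue field $\F_q$. Let $S$ be a Galois extension of $\mR$ of degree $m$, and let $\bS\subseteq S$ be the Galois extension of degree $\ell$, where $\ell\mid m$. Both are chain rings with maximal ideal generated by $\gamma$ and nilpotency index $s$, and $S$ is free of rank $m/\ell$ over $\bS$; see \cite{McD}. For a length $n\ge2$ we put
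\[
N=mn,\qquad M=N/\ell,\qquad \bq=q^\ell,\qquad \F=\bS/\gamma\bS\cong\F_{\bq},
\]
so that $S^n\cong\bS^M$. A \emph{code} is a free $\bS$-submodule of $S^n$, and its rank $k$ always satisfies $1\le k\le M$.

Throughout, $D$ is a translation-invariant metric on $S^n$ with $D(cx,0)\le D(x,0)$ for all $c\in\bS$ and $x\in S^n$. We fix a positive integer $d$ and call a vector $x\ne0$ \emph{short} if $D(x,0)<d$. The \emph{density}
\[
\delta=\delta_q^D(N,k,\ell,d)
\]
is the proportion of codes of rank $k$ that have minimum distance at least $d$, that is, that contain no short vector.

The \emph{socle} of $S^n$ is
\[
\Sigma=\{x\in S^n:\gamma x=0\}=\gamma^{s-1}S^n.
\]
It is an $\F$-vector space of dimension $M$. Likewise, a code $\mC\cong\bS^k$ meets $\Sigma$ in a subspace of dimension $k$. A \emph{point} is a one-dimensional subspace of $\Sigma$. The nonzero vectors of a point are unit multiples of each other, so either all of them are short or none is. In the first case we call the point \emph{short}. Finally, we set
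\begin{equation}\label{eq:tau}
\bw=|\{x\in\Sigma: x\text{ is short}\}|,\qquad \tau=\frac{\bw}{q^{N-k\ell+\ell}}.
\end{equation}
We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

\section{Bounding the Density}\label{sec:bounds}

The ring enters the argument only through the following lemma.

\begin{lemma}\label{lem:socle}
\leavevmode
\begin{itemize}
\item[(i)] A code contains a short vector if and only if it contains a short point.
\item[(ii)] The group $\GL_M(\bS)$ acts doubly transitively on the points.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $x$ is a short codeword, then the last nonzero term of $x,\gamma x,\gamma^2x,\dots$ is a short codeword in $\Sigma$, and it spans a short point. The converse is clear.

(ii) A matrix over $\bS$ acts on $\Sigma\cong\F^M$ through its reduction modulo $\gamma$. The group $\GL_M(\F)$ is doubly transitive on points, and any lift of one of its elements is invertible, since its determinant is a unit.
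\end{proof}

The socle has $T$ points, of which $b$ are short, and each code of rank $k$ contains exactly $a$ points, where
\[
T=\frac{\bq^M-1}{\bq-1},\qquad b=\frac{\bw}{\bq-1},\qquad a=\frac{\bq^k-1}{\bq-1}.
\]
If $b=0$, then $\delta=1$ by Lemma \ref{lem:socle}(i). Otherwise we have the following bounds.

\begin{theorem}\label{thm:bounds}
Let $b\ge1$, and put $\lambda=ab/T$ and $\Theta=1+(a-1)(b-1)/(T-1)$. Then
\[
1-\lambda\;\le\;\delta\;\le\;1-\frac{\lambda}{\Theta}\;\le\;\frac1{1+\lambda}.
\]
\end{theorem}

\begin{proof}
Choose a code $\mC$ of rank $k$ uniformly at random and let $X$ be the number of its short points. By Lemma \ref{lem:socle}(i), $\delta=\Pr[X=0]$. The group $\GL_M(\bS)$ permutes the codes of rank $k$. By Lemma \ref{lem:socle}(ii), all points are therefore equally likely to lie in $\mC$, and so are all pairs of distinct points. As $\mC$ always contains $a$ of the $T$ points, these probabilities are $a/T$ and $a(a-1)/(T(T-1))$. Hence
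\[
\E X=\lambda,\qquad \E X^2=\lambda+b(b-1)\frac{a(a-1)}{T(T-1)}=\lambda\Theta.
\]
Taking expectations in
\[
1-X\;\le\;\mathbf 1_{\{X=0\}}\;\le\;(1-X/\Theta)^2
\]
gives the first two inequalities. The last one holds because $(a-1)/(T-1)\le a/T$, so that $\Theta\le1+\lambda$.
\end{proof}

\begin{corollary}\label{cor:tau}
For all $1\le k\le N/\ell$ we have
\begin{equation}\label{eq:main}
1-\frac{q^\ell}{q^\ell-1}\,\tau\;\le\;\delta_q^D(N,k,\ell,d)\;\le\;\frac1{1+\tau}.
\end{equation}
\end{corollary}

\begin{proof}
If $\bw=0$, then all three terms equal $1$. Otherwise
\[
\frac\lambda\tau=\frac{1-\bq^{-k}}{(1-\bq^{-1})(1-\bq^{-M})},
\]
which lies between $1$ and $\bq/(\bq-1)$ because $1\le k\le M$.
\end{proof}

\section{The asymptotics of $\mR$-linear codes}

When $q\to\infty$, we choose a ring and a metric for each prime power $q$ and keep $s,m,\ell,n,k,d$ fixed. When $n\to\infty$, we keep the rings and $d$ fixed and choose a metric and a rank $k=k(n)$ for each $n$. The corrected form of \cite[Theorems 4.2 and 4.3]{HWW} reads as follows.

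\begin{theorem}\label{thm:asym}
Let $q\to\infty$ and $\kappa=1$, or let $n\to\infty$ and $\kappa=q^\ell/(q^\ell-1)$. With $\tau$ as in \eqref{eq:tau},
\[
\max\{\liminf\,(1-\kappa\tau),\,0\}\le\liminf\delta,\qquad \limsup\delta\le\limsup\frac1{1+\tau}.
\]
In particular,
\[
\lim\delta=\begin{cases}1&\text{if }\bw\in o(q^{N-k\ell+\ell}),\\ 0&\text{if }\bw\in\omega(q^{N-k\ell+\ell}),\end{cases}
\]
and the first condition is also necessary for $\lim\delta=1$.
\end{theorem}

\begin{proof}
Pass to the limit in \eqref{eq:main}, noting that $q^\ell/(q^\ell-1)\to1$ as $q\to\infty$.
\end{proof}

The rest of this section compares Theorem \ref{thm:asym} with the printed version. In place of \eqref{eq:tau}, that version uses
\[
\bv=|\{x\in S^n\setminus(\gamma S)^n: x\text{ is short}\}|,\qquad \rho=\frac{\bv}{q^{s(N-k\ell+\ell)}}.
\]
For $2\le d\le n$ it asserts, both as $q\to\infty$ and as $n\to\infty$ with $k(n)<n$, that
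\begin{itemize}
\item[(L)] $\liminf\delta\ge\max\{\liminf\,(1-\rho),0\}$;
\item[(U)] $\limsup\delta\le\limsup 1/(1+\rho)$, provided that $\liminf\rho>0$;
\item[(Z)] $\delta\to1$ if $\rho\to0$, and $\delta\to0$ if $\rho\to\infty$.
\end{itemize}
We first give cases in which these assertions are true.

\begin{corollary}\label{cor:printed}
\leavevmode
\begin{itemize}
\item[(i)] If $s=1$, then (L), (U), (Z) hold as $q\to\infty$, and (U), (Z) hold as $n\to\infty$.
\item[(ii)] If $\bw\sim cq^e$ and $\bv\sim cq^{se}$ as $q\to\infty$, for constants $c>0$ and $e$, then (L), (U), (Z) hold as $q\to\infty$.
\item[(iii)] If $\bv\asymp\bw^s$ in either limit, then (Z) holds in that limit.
\end{itemize}
\end{corollary}

\begin{proof}
We apply Theorem \ref{thm:asym}. In (i) we have $\rho=\tau$. In (ii) we have $\tau\sim cq^{j}$ and $\rho\sim cq^{sj}$ with $j=e-(N-k\ell+\ell)$, so $\tau$ and $\rho$ have the same limit in $[0,\infty]$. In (iii) we have $\rho\asymp\tau^s$.
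\end{proof}

Without further hypotheses they fail.

\begin{proposition}\label{prop:counter}
Let $m=\ell=1$ and $d=2$.
\begin{itemize}
\item[(i)] For every $s\ge2$ there are metrics and ranks with $\rho\to0$ as $q\to\infty$, but $\delta=0$ for all $q$.
\item[(ii)] For every $s\ge2$, in either limit, there are metrics and ranks with $\rho\to\infty$, but $\delta\to1$.
\item[(iii)] For every $s\ge2$ and the Hamming metric, there are ranks $k(n)$ with $\rho\to0$ as $n\to\infty$, but $\delta\to0$.
\item[(iv)] For $\mR=\F_2$ and the Hamming metric, there are ranks $k(n)$ for which (L) fails as $n\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $B\subsetneq S^n$ be a nonempty set that is closed under scalar multiplication. For $x\ne y$ put $D(x,y)=1$ if $x-y\in B$, and $D(x,y)=2$ otherwise. The triangle inequality is automatic, so $D$ is a metric satisfying our assumptions. Its short vectors are the nonzero elements of $B$. Let $e_1=(1,0,\dots,0)$.

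(i) Take $n=4$, $k=3$ and $B=\Sigma\cup Se_1$. Then $\bv=(q-1)q^{s-1}$ and $\rho=\bv/q^{2s}\to0$. Every code contains a nonzero vector of $\Sigma$, so $\delta=0$.

(ii) Take $B=\{cx:c\in S,\ x\in e_1+\gamma S^n\}$. Its elements with a unit entry are the vectors that reduce to a nonzero multiple of $e_1$ modulo $\gamma$, so $\bv=(q-1)q^{(s-1)n}$. If an element $cx$ of $B$ lies in $\Sigma$, then $\gamma c=0$ and so $cx=ce_1$. Hence $\bw=q-1$. For $n=4$, $k=3$ and $q\to\infty$ we get $\rho=(q-1)q^{2s-4}\to\infty$ and $\tau=(q-1)/q^2\to0$. For $k=n-\lceil\sqrt n\,\rceil$ and $n\to\infty$ we again get $\rho\to\infty$ and $\tau\to0$. In both cases $\delta\to1$ by \eqref{eq:main}.

(iii) Here $\bv=n(q-1)q^{s-1}$ and $\bw=n(q-1)$. For $k=n-\lceil\frac23\log_qn\rceil$ we get $\rho\asymp n^{1-2s/3}\to0$ and $\tau\asymp n^{1/3}\to\infty$, so $\delta\to0$ by \eqref{eq:main}.

(iv) Here $\bv=\bw=n$. For large $n$ take $k=n-\lceil\log_2n\rceil-1$. Then $\rho\le1/4$, so (L) asserts that $\liminf\delta\ge3/4$. Along the powers of $2$, however, $\lambda=n(2^k-1)/(2^n-1)\to1/2$, and Theorem \ref{thm:bounds} gives $\liminf\delta\le2/3$.
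\end{proof}

\begin{remark}
For $s\ge2$ the error originates in the proof of \cite[Theorem 3.1]{HWW}, which assumes that a code with a short vector also has a short vector with a unit entry. In $\Z_4^2$ with the Hamming metric and $d=2$, the code generated by $(1,2)$ has $(2,0)$ as its only short vector. In fact four of the six codes of rank $1$ have minimum distance $1$, while that theorem allows at most two. The regularity claimed for the bipartite graph also fails in general, because two distinct free modules of rank $1$ may share their socle, and their sum is then not free.
\end{remark}

Inequality \eqref{eq:main} also gives a statement of Gilbert--Varshamov type.

\begin{corollary}\label{cor:GV}
Let $\bw>0$ and $\varepsilon\ge0$. If the rate $R=k\ell/N$ satisfies $R\le1-\frac1N\log_q\bw-\varepsilon$, then
\[
\delta\ge1-\frac{q^{-\varepsilon N}}{q^\ell-1}.
\]
Thus $\delta\to1$ as $q\to\infty$, and for fixed $\varepsilon>0$ also as $n\to\infty$.
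\end{corollary}

\begin{proof}
The hypothesis says that $\tau\le q^{-\varepsilon N-\ell}$.
\end{proof}

\section{$\mR$-linear Hamming metric codes}

Let $D=D^H$ be the Hamming metric, let $2\le d\le n$ and put $t=d-1$. The ideals $\gamma^{s-1}S$ and $\gamma S$ have $q^m$ and $q^{m(s-1)}$ elements, so
\[
\bw=\sum_{i=1}^t\binom ni(q^m-1)^i,\qquad
\bv=\sum_{i=1}^t\binom ni\Big((q^{ms}-1)^i-(q^{m(s-1)}-1)^i\Big).
\]
As $q\to\infty$ we have $\bw\sim\binom ntq^{mt}$ and $\bv\sim\binom ntq^{smt}$. By Corollary \ref{cor:printed}(ii), the assertions (L), (U), (Z) hold as $q\to\infty$ for every $s$ and $k$. The result on codes meeting the Singleton bound \cite[Theorem 5.1]{HWW} is also correct, in both limits.

\begin{theorem}
Let $2\le d\le n$ and $k=\frac m\ell(n-d+1)$. Then $\delta_q^H(N,k,\ell,d)$ tends to $1$ as $q\to\infty$ and to $0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
We have $\tau=\bw/q^{mt+\ell}$. This is $O(q^{-\ell})$ as $q\to\infty$, and it tends to infinity with $n$ because $\bw\ge n$. Apply Theorem \ref{thm:asym}.
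\end{proof}

\section{$\mR$-linear rank metric codes}

The rank of $x\in S^n$ is the least number of generators of the $\mR$-module $\langle x_1,\dots,x_n\rangle\subseteq S$. It defines a metric $D^{\mathrm{rk}}$, see \cite{KM}, and it does not increase under scalar multiplication. Let $2\le d\le\min\{m,n\}$ and put $t=d-1$.

\begin{proposition}\label{prop:rank}
Both as $q\to\infty$ and as $n\to\infty$,
\[
\bw\sim\qbin mt q^{tn},\qquad \bv\sim q^{(s-1)t(m-t)}\qbin mt q^{stn}.
\]
\end{proposition}

\begin{proof}
The $\mR$-module $S\cong\mR^m$ has $f=q^{(s-1)t(m-t)}\qbin mt$ free submodules $U$ of rank $t$, see \cite{HL}. By the Smith normal form, every submodule with at most $t$ generators lies in one of them, so $\bv\le fq^{stn}$. Conversely, by Nakayama's lemma, the proportion of tuples in $U^n$ that generate $U$ is $\prod_{j=0}^{t-1}(1-q^{j-n})$, which tends to $1$. Such a tuple has rank $t$ and determines $U$. It has a unit entry because $\gamma^{s-1}U\ne0$. Hence $\bv\sim fq^{stn}$.

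The entries of a vector of $\Sigma$ lie in $\gamma^{s-1}S\cong\F_q^m$, whose submodules are its $\F_q$-subspaces. Thus $\bw$ is the value of $\bv$ for $s=1$.
\end{proof}

As $q\to\infty$ this gives $\bw\sim q^{t(m+n-t)}$ and $\bv\sim q^{st(m+n-t)}$. As $n\to\infty$ it gives $\bv\asymp\bw^s$. By Corollary \ref{cor:printed}, for every $s$ the assertions (L), (U), (Z) hold as $q\to\infty$, and (Z) holds as $n\to\infty$. We now turn to the largest rank allowed by the Singleton bound.

\begin{theorem}\label{thm:rank}
Let $2\le d\le\min\{m,n\}$. Write $\max\{m,n\}(\min\{m,n\}-t)=k\ell+r$ with $0\le r<\ell$, and put $\theta=t(\min\{m,n\}-t)$.
\begin{itemize}
\item[(i)] We have
\[
\lim_{q\to\infty}\delta_q^{\mathrm{rk}}(N,k,\ell,d)=\begin{cases}1&\text{if }\theta-r<\ell,\\0&\text{if }\theta-r>\ell.\end{cases}
\]
If $\theta-r=\ell$, then the limit superior is at most $1/2$.
\item[(ii)] We have
\[
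\limsup_{n\to\infty}\delta_q^{\mathrm{rk}}(N,k,\ell,d)\le\frac1{1+\qbin mt q^{1-2\ell}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We have $N-k\ell=t\max\{m,n\}+r$. By Proposition \ref{prop:rank}, $\tau\sim q^{\theta-r-\ell}$ as $q\to\infty$, and $\tau\sim\qbin mt q^{-r-\ell}$ as $n\to\infty$. Apply Theorem \ref{thm:asym}, using $r\le\ell-1$ for (ii).
\end{proof}

Note that $r=0$ when $m\ge n$. Part (i) is \cite[Theorem 6.2]{HWW}, with a limit superior in the boundary case. Part (ii) replaces \cite[Theorem 6.3]{HWW}, which has the exponent $(s-1)\theta-2s\ell$ in place of $1-2\ell$. Our bound implies that one when $(s-1)(\theta-2\ell)\le1$. In the remaining cases the printed bound was derived from (U), and we neither prove nor disprove it.

\section{Concluding Remarks}

The density of codes over a finite chain ring is governed by the short vectors of the socle, and it obeys the single inequality \eqref{eq:main}. Freeness plays no role in the proof. Every $\bS$-submodule of $S^n$ whose least number of generators is $k$ meets $\Sigma$ in a subspace of dimension $k$. Hence Section \ref{sec:bounds} applies without change to any nonempty $\GL_M(\bS)$-invariant family of such submodules, for example to all of them or to those of one isomorphism type.

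The lifting argument of Lemma \ref{lem:socle}(ii) also shows that $\mC\cap\Sigma$ is uniformly distributed among the $k$-dimensional subspaces of $\Sigma$. In the Hamming and the rank metric, $\Sigma$ is $\F$-linearly isometric to $\F_{q^m}^n$, so $\delta$ does not depend on $s$ at all. Finer results over fields, such as the exact limits for $\F_q$-linear rank metric codes in \cite[Corollary 1.3]{ADKL}, therefore carry over to chain rings.

\end{document}
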